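# Deep equilibrium networks have a sharp stability threshold at initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized deep equilibrium network (DEQ) applies one random matrix infinitely many times. Existing theorems about its equilibrium either assume a free independence property or take the weights small enough for the layer to be a contraction. We remove both conditions for Gaussian and orthogonal weights. Each solution of the scalar variance equation carries an explicit number $r$. If $r<1$, the finite network has a corresponding equilibrium with Gaussian statistics, which forward iteration reaches geometrically. Away from the marginal case $r=1$, there are no other stable equilibria of bounded variance. The spectral radius of the Jacobian tends to $r$, which can exceed the free probability prediction. For orthogonal weights, these last two statements are proved for almost every weight scale.

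## 1 Introduction

A DEQ layer outputs a fixed point of a parameterized map (Bai et al., 2019). We study the layer

$$z^*=\phi(Wz^*+b)+x,$$

where $W$ is a random $N\times N$ matrix with mean squared singular value $V$, and $\phi$ is $L$-Lipschitz. The input may enter through $x$ or through $b$. At initialization one wants to know whether a stable $z^*$ exists, whether iteration finds it, and how it is distributed.

Agarwala and Schoenholz (2022) derived an equation for the variance of $h^*=Wz^*$ when $b=0$ (their Theorem 3.1). They also obtained the value $\sqrt\chi$, with $\chi=V\,\mathbb E\phi'(h_i^*)^2$, for the spectral radius of the Jacobian (their Theorem 3.2). Both theorems assume free independence, although $h^*$ is a function of $W$. They left open whether there is a Gaussian process limit at infinite depth, with the kernel computed by Feng and Kolter (2023).

Gao et al. (2023) proved such a limit for Gaussian weights with $V<1/8$. Ling et al. (2024) analyzed the kernels under a contraction assumption. Contraction arguments need $L\|W\|<1$, which means $VL^2<1/4$ for Gaussian weights and $VL^2<1$ for orthogonal weights.

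Mean field theory predicts the wider stability range $\chi<1$ (Sompolinsky et al., 1988; Cessac et al., 1994; Poole et al., 2016). It takes $N\to\infty$ before the number of iterations, so it does not establish convergence of a finite network. Kac–Rice calculations indicate that typical fixed points are unstable in the chaotic phase (Wainrib and Touboul, 2013; Stubenrauch et al., 2022). Ben Arous et al. (2021) count stable equilibria in a different model, a homogeneous Gaussian vector field.

Here we determine the stability range of the finite network. Below the threshold:

- We prove geometric convergence at all times, with constants independent of $N$, to an equilibrium with Gaussian statistics (Theorem 2.5).
- We deduce the Gaussian process and tangent kernel limits (Corollary 2.10).

We then show that the range cannot be enlarged:

- We classify all stable fixed points of bounded variance (Theorem 2.9).
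- We prove the freeness assumed in the spectral radius theorem of Agarwala and Schoenholz (Lemma 2.6).
- We show that the spectral radius tends to $\max(\sqrt\chi,|\kappa|)$, where $\kappa$ is the slope of the variance map. The second term can dominate (Section 3.3).

We use the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). The plan of running finitely many steps and then controlling a ball around the iterate comes from Celentano et al. (2023) and Celentano (2024), who prove local convexity of a free energy. Our map has no energy function and need not contract in one step, even locally. We instead bound long products of its derivatives, with a failure exponent that does not depend on their length.

## 2 Theory of non-linear DEQs

### 2.1 Basic model and statistics

On $\mathbb R^N$ we use $\langle u,v\rangle=u^{\top}v/N$ and $\|u\|^2=\langle u,u\rangle$. For matrices, $\|\cdot\|$ is the operator norm, $\operatorname{tr}$ the normalized trace and $\operatorname{spr}$ the spectral radius. We write $\mathcal L(u^1,\dots,u^n)$ for the empirical law of the points $(u^1_i,\dots,u^n_i)$, $i\le N$. Laws are compared in the quadratic Wasserstein distance $\mathsf d$. An event is *exponentially likely* if, for some $c>0$, it has probability at least $1-e^{-cN}$ for all large $N$.

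Throughout, we assume the following.

1. $W$ has i.i.d. $\mathcal N(0,V/N)$ entries, or is $\sqrt V$ times a Haar orthogonal matrix.
2. $\phi$ is $L$-Lipschitz, and is $C^1$ outside a finite set of kinks, where we set $\phi'=0$.
3. $x$ and $b$ are deterministic, and $\mathcal L(x,b)$ converges to the law of $\Xi=(X,B)$, with $\mathbb E(\phi(B)+X)^2>0$.

With $K=4\sqrt V$, the event $\|W\|\le K$ is exponentially likely. Define

$$z(h)=\phi(h+b)+x,\qquad D(h)=\operatorname{diag}\phi'(h+b),\qquad J(h)=WD(h).$$

Forward iteration is $h_{t+1}=Wz(h_t)$. Equivalently, $z_t=z(h_t)$ obeys $z_{t+1}=\Phi(z_t)$, where $\Phi(y)=z(Wy)$. A fixed point $h=Wz(h)$ is *stable* if $\operatorname{spr}J(h)\le1$.

Let $\zeta(u)=\phi(u+B)+X$, and let $Z,Z_1,Z_2,\dots$ be independent standard Gaussians, independent of $\Xi$. Put

$$\Psi(q)=V\,\mathbb E\,\zeta(\sqrt qZ)^2,\qquad \chi(q)=V\,\mathbb E\,\zeta'(\sqrt qZ)^2,$$

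$$\kappa(q)=\Psi'(q)=\frac V{\sqrt q}\,\mathbb E\big[Z\zeta(\sqrt qZ)\zeta'(\sqrt qZ)\big],\qquad r(q)=\max\big(\sqrt{\chi(q)},|\kappa(q)|\big).$$

These functions are continuous on $(0,\infty)$. A *root* is a solution of $q=\Psi(q)$. Roots are bounded away from zero because $\Psi(0)>0$. At a root we write $s=\sqrt{q/V}$.

A *start* for a root $q$ is a deterministic sequence $h_0$ of bounded norm such that $V\|z(h_0)\|^2\to q_0$, where the orbit $q_{t+1}=\Psi(q_t)$ tends to $q$. Every root has a start: take any $h_0$ with $\mathcal L(x,b,h_0)\to(\Xi,\sqrt qZ)$. In Sections 3.1 and 3.2, $h_0=0$ is a start.

We also need the law $\mathbb P_h$ of $W$ conditioned on $Wz=h$, where $z=z(h)\neq0$. It can be built from an unconditioned copy $\widetilde W$.

- In the Gaussian case, $W=\widetilde W+(h-\widetilde Wz)z^\top/(z^\top z)$.
- In the orthogonal case, we require $\|h\|^2=V\|z\|^2$. Then $W=U\widetilde W$, where $U$ is the reflection exchanging $\widetilde Wz$ and $h$.

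In both cases $W-\widetilde W$ has rank at most one. A *planted sequence* at a root $q$ is a deterministic sequence $h$, possibly along a subsequence of dimensions, for which $\mathbb P_h$ is defined and $\mathcal L(x,b,h)\to(\Xi,\sqrt qZ)$. Along it, $\|W\|\le K$ remains exponentially likely.

**Definition 2.1.** A subspace $E\subset\mathbb R^N$ with orthonormal basis $e_1,\dots,e_n$ is *$\epsilon$-regular* if

$$\mathsf d\Big(\mathcal L(x,b,We_1,\dots,We_n),\ (\Xi,\sqrt VZ_1,\dots,\sqrt VZ_n)\Big)\le\epsilon .$$

This property does not depend on the basis, and it passes to subspaces. Call $w_1,\dots,w_n$ *queries* if each $w_j$ is a measurable function of $Ww_1,\dots,Ww_{j-1}$. The next three lemmas are proved in Appendix A.

**Lemma 2.2.** For each $\epsilon>0$ there is $c>0$, independent of $n$, such that for $N\ge N_0(n,\epsilon)$ the span of any $n$ queries is $\epsilon$-regular with probability at least $1-e^{-cN}$. Along a planted sequence the same holds under $\mathbb P_h$, with $z(h)$ added to the span.

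**Lemma 2.3.** Fix a root $q$. The constants below are independent of $N$ and $\dim E$.

(a) If $E$ is $\epsilon$-regular and $y,y'\in E$, then

$$\big|\sqrt V\|\Phi(y)\|-\Psi(V\|y\|^2)^{1/2}\big|\le C\epsilon(1+\|y\|),$$

$$\|\Phi(y)-\Phi(y')\|\le\sqrt\chi\,\|y-y'\|+C\big|\|y\|-s\big|+C\big|\|y'\|-s\big|+C\epsilon(1+\|y\|+\|y'\|).$$

(b) For each $\eta>0$ there is $\epsilon>0$ with the following property. Let $E$ be $\epsilon$-regular, and let $w\in E$ satisfy $|\|w\|-s|\le\epsilon$ and $\|\Phi(w)-w\|\le\epsilon$. Let $D$ be diagonal, with $\|D\|\le3L$ and $\operatorname{tr}[(D-D(Ww))^2]\le\epsilon$. Put $\hat w=w/\|w\|$. Then for all $u\in E\cap w^\perp$,

$$|\langle\hat w,DW\hat w\rangle-\kappa|\le\eta,\qquad|\langle\hat w,DWu\rangle|\le\eta\|u\|,\qquad\|DWu\|\le(\sqrt\chi+\eta)\|u\|.$$

**Lemma 2.4.** For each $c>0$ there is $C$ such that the following holds for $N\ge N_0(c)$ and all $a>0$. If a random matrix $M$ satisfies $\mathbb P(\|Mv\|>a)\le e^{-cN}$ for every deterministic unit vector $v$, then $\mathbb P(\|M\|>Ca)\le e^{-cN/2}$.

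### 2.2 Convergence to the fixed point

**Theorem 2.5.** Let $q$ be a root with $r(q)<\rho<1$, and let $h_0$ be a start for $q$. There are $C,\delta>0$ for which the following is exponentially likely. The iterates converge to a fixed point $h^*$, with

$$\|h_t-h^*\|\le C\rho^t\quad\text{and}\quad\|J(h^*)^t\|\le C\rho^t\qquad\text{for all }t\ge0,\tag{1}$$

and no other fixed point $h$ has $\|z(h)-z(h^*)\|\le\delta$.

Moreover, for each $\epsilon>0$ it is exponentially likely that $\mathsf d\big(\mathcal L(x,b,h^*),(\Xi,\sqrt qZ)\big)\le\epsilon$.

*Proof.* **Step 1: an approximate fixed point.** Put $s_t=\sqrt{q_t/V}$ and define

$$\omega_0=s_0+s_1,\qquad\omega_{t+1}=\sqrt\chi\,\omega_t+C|s_t-s|+C|s_{t+1}-s|,$$

with $C$ from Lemma 2.3(a). Since $\chi<1$ and $s_t\to s$, we have $\omega_t\to0$.

The iterates $z_t$ are queries. Apply Lemmas 2.2 and 2.3(a) inductively. For fixed $t$, and up to any prescribed error, it is exponentially likely that $\|z_t\|=s_t$ and $\|z_{t+1}-z_t\|\le\omega_t$. Hence, for each $\beta>0$ and each sufficiently large $T$, the following event $\mathcal E$ is exponentially likely, where $w=z_T$:

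$$\|W\|\le K,\quad\big|\|w\|-s\big|\le\beta,\quad\|\Phi(w)-w\|\le\beta,\quad\mathsf d\big(\mathcal L(x,b,Ww),(\Xi,\sqrt qZ)\big)\le\beta.$$

We will choose $\beta$, and then $T$, after all other constants.

**Step 2: one product of derivatives.** Fix $\rho_1\in(r,\rho)$ and $\eta\in(0,1)$ with $r+\eta+(3LK+1)\sqrt\eta\le\rho_1$. Take $\epsilon$ from Lemma 2.3(b), then $c$ from Lemma 2.2, and require $\beta\le\epsilon$.

Let $\Delta_1,\dots,\Delta_k$ be deterministic diagonal matrices with $\|\Delta_j\|\le2L$ and $\operatorname{tr}\Delta_j^2\le\epsilon$. Put $D_j=D(Ww)+\Delta_j$. For a deterministic unit vector $v_0$, let $v_j=D_jWv_{j-1}$. Then $z_0,\dots,z_T,v_0,\dots,v_{k-1}$ are queries. Their span is $\epsilon$-regular except with probability $e^{-cN}$.

Write $v_j=\alpha_j\hat w+u_j$ with $u_j\perp w$. When the span is regular and $\mathcal E$ holds, Lemma 2.3(b) gives

$$|\alpha_{j+1}|\le(|\kappa|+\eta)|\alpha_j|+\eta\|u_j\|,\qquad\|u_{j+1}\|\le3LK|\alpha_j|+(\sqrt\chi+\eta)\|u_j\|.$$

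Thus $|\alpha_j|+\sqrt\eta\,\|u_j\|$ is multiplied by at most $\rho_1$ at each step, and $\|v_k\|\le2\eta^{-1/2}\rho_1^k$. Lemma 2.4, applied to $\mathbf 1_{\mathcal E}D_kW\cdots D_1W$, yields

$$\mathbb P\big(\mathcal E,\ \|D_kW\cdots D_1W\|>C_1\rho_1^k\big)\le e^{-cN/2}\tag{2}$$

for large $N$, uniformly in the $\Delta_j$. Neither $C_1$ nor $c$ depends on $k$, $\beta$ or $T$. Fix $k$ with $C_1\rho_1^k\le\rho^k/2$.

**Step 3: all products near $w$.** Let $\mathcal N_\theta$ be the set of diagonal matrices with at most $\theta N$ nonzero entries, all in $\theta\mathbb Z\cap[-2L,2L]$. Its size is at most $e^{g(\theta)N}$, where $g(\theta)\to0$ as $\theta\to0$. Choose $\theta$ so that

$$4L^2\theta\le\epsilon,\qquad kg(\theta)\le c/4,\qquad k\theta K(3LK)^{k-1}\le\rho^k/2.$$

Let $\mathcal S$ consist of the diagonal matrices of norm at most $L$ that lie within operator distance $\theta$ of $D(Ww)+\mathcal N_\theta$. Take a union bound in (2) over $\mathcal N_\theta^k$, and then replace the factors one at a time. It is exponentially likely that $\mathcal E$ holds and $\|S_kW\cdots S_1W\|\le\rho^k$ for all $S_j\in\mathcal S$. Splitting longer products into blocks gives

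$$\|S_nW\cdots S_1W\|\le C_2\rho^n\qquad(n\ge0,\ S_j\in\mathcal S),\tag{3}$$

where $C_2=\max(1,LK/\rho)^k$.

For any $y,y'$ we have $\Phi(y)-\Phi(y')=SW(y-y')$, where $S$ is diagonal with

$$S_{ii}=\int_0^1\phi'\big(b_i+t(Wy)_i+(1-t)(Wy')_i\big)\,dt.$$

We claim that, for suitable $\delta$ and all small $\beta$, the event $\mathcal E$ implies $S\in\mathcal S$ whenever $y,y'$ are within $2\delta$ of $w$.

Choose a compact set $\Gamma$ without kinks whose interior contains $\sqrt qZ+B$ with probability greater than $1-\theta/2$. Choose $\ell>0$ such that $|\phi'(u')-\phi'(u)|\le\theta$ whenever $u\in\Gamma$ and $|u'-u|\le\ell$. For small $\beta$, at most $\theta N/2$ coordinates of $Ww+b$ lie outside $\Gamma$. There are at most $8K^2\delta^2N/\ell^2$ coordinates at which $Wy$ or $Wy'$ differs from $Ww$ by more than $\ell$. Choose $\delta$ to make this at most $\theta N/2$. On all remaining coordinates $|S_{ii}-D(Ww)_{ii}|\le\theta$, which proves the claim.

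**Step 4: infinite time.** Require also $C_2\beta/(1-\rho)\le\delta$, and now fix $T$. By (3) and induction,

$$\|z_{T+n+1}-z_{T+n}\|\le C_2\rho^n\beta,$$

and all later iterates stay within $\delta$ of $w$. They converge geometrically to a fixed point $z^*$ of $\Phi$. Put $h^*=Wz^*$. The finitely many earlier iterates are bounded on $\|W\|\le K$, so the first bound in (1) follows.

Taking $y=y'=z^*$ shows $D(h^*)\in\mathcal S$, so (3) gives the second bound. Two fixed points of $\Phi$ within $2\delta$ of $w$ satisfy $y-y'=(SW)^n(y-y')$ for all $n$, and hence coincide. The law of $h^*$ follows from (1) and Step 1, applied at a large fixed time. ∎

### 2.3 Fixed point stability

Theorem 2.5 leaves open whether the rate $r$ is exact and whether other stable fixed points exist. We use three more lemmas, proved in Appendices B and C.

The first gives asymptotic freeness for all bounded diagonal matrices at once, so they may depend arbitrarily on $W$. For diagonal matrices produced by a Gaussian tensor program of fixed length, this is due to Yang (2020). For a related use of concentration and covering, see Jekel and Kunnawalkam Elayavalli (2024).

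**Lemma 2.6.** Fix $\epsilon>0$, a norm bound, and a word in $W$, $W^\top$ and diagonal variables. It is exponentially likely that, for all diagonal matrices obeying the norm bound, the normalized trace of the word is within $\epsilon$ of its value under freeness. In particular,

$$\Big|\operatorname{tr}\big[D''(WD)^j((WD')^k)^\top\big]-\mathbf 1_{j=k}\,(\operatorname{tr}D'')(V\operatorname{tr}DD')^j\Big|\le\epsilon.\tag{4}$$

For each $\lambda>0$, it is also exponentially likely that all such $D$ satisfy

$$\operatorname{spr}(WD)\le\lambda\quad\Longrightarrow\quad|\det(I-WD/\lambda)|\le e^{\epsilon N}.\tag{5}$$

Both statements also hold under $\mathbb P_h$ along planted sequences.

**Lemma 2.7.** Along a planted sequence at $q$, the event $\operatorname{spr}J(h)\ge r(q)-\epsilon$ is exponentially likely under $\mathbb P_h$, for each $\epsilon>0$.

**Lemma 2.8.** In the orthogonal case, exclude a Lebesgue null set of values of $V$, depending only on $\phi$ and the sequence $(x,b)$. Fix $0<R_1<R_2$ and let

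$$\mathcal A=\{h:\|h\|,\|z(h)\|\in[R_1,R_2]\}.$$

Let $\mathcal B$ be a sequence of Borel sets of pairs $(h,W)$ with $h\in\mathcal A$. Suppose that $(h,W)\notin\mathcal B$ is exponentially likely under $\mathbb P_h$ along every planted sequence. Then, for some $c>0$ and all large $N$,

$$\mathbb E\sum_{h=Wz(h),\ (h,W)\in\mathcal B}|\det(I-J(h))|^{-1}\le e^{-cN}.$$

**Theorem 2.9.** Let $V>0$ be arbitrary in the Gaussian case, and outside the null set of Lemma 2.8 in the orthogonal case. Suppose $R>0$ is not a root and no root $q<R$ has $r(q)=1$. Then there are finitely many roots $q<R$ with $r(q)<1$. Call them $q^1,\dots,q^m$, allowing $m=0$.

For each $\epsilon>0$, it is exponentially likely that there are exactly $m$ stable fixed points with $\|h\|^2\le R$. They are the limits $h^{*1},\dots,h^{*m}$ supplied by Theorem 2.5, and

$$\big|\operatorname{spr}J(h^{*a})-r(q^a)\big|\le\epsilon\qquad(a=1,\dots,m).$$

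*Proof.* The roots in $[0,R]$ with $r\le1$ form a compact set. Each has $|\Psi'|<1$ and is therefore isolated, so the set is finite.

Fix a start for each $q^a$, with iterates $z_t^a$. Theorem 2.5 gives $m$ distinct stable fixed points in the ball, and the upper bounds on their spectral radii. Let $\delta$ be a common isolation radius for them.

All fixed points in the ball lie in a fixed set $\mathcal A$, on an exponentially likely event. Indeed, we may assume $\|Wz(0)\|^2\ge\Psi(0)/2$ and $\|W\|\le K$. A fixed point then satisfies

$$\|Wz(0)\|\le(1+KL)\|h\|,\qquad\|h\|/K\le\|z(h)\|\le\|z(0)\|+L\|h\|.$$

Along a planted sequence at $q^a$, apply Lemmas 2.2 and 2.3(a) with $y=z_t^a$ and $y'=z(h)=\Phi(z(h))$. Up to any prescribed error, it is exponentially likely that $\|z_t^a-z(h)\|\le\omega'_t$, where

$$\omega_0'=s_0+s,\qquad\omega'_{t+1}=\sqrt\chi\,\omega'_t+C|s_t-s|.$$

This sequence tends to zero and does not depend on the planted sequence. Fix $T$ so large that, for every $a$, we have $\omega'_T<\delta/2$ and (1) implies $\|z_T^a-z(h^{*a})\|\le\delta/2$.

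Let $\mathcal B$ consist of the pairs with $h\in\mathcal A$, $\|h\|^2\le R$ and $\operatorname{spr}J(h)\le1$ for which no index $a$ satisfies

$$\|z(h)-z_T^a\|\le\delta/2\quad\text{and}\quad\operatorname{spr}J(h)\ge r(q^a)-\epsilon.\tag{6}$$

We check the hypothesis of Lemma 2.8 at each root $q$.

- If $q>R$, the condition $\|h\|^2\le R$ eventually fails.
- If $q<R$ and $r(q)>1$, Lemma 2.7 makes $\operatorname{spr}J(h)>1$ exponentially likely.
- If $q=q^a$, Lemma 2.7 and the choice of $T$ make (6) exponentially likely.

Let $c$ be the exponent given by Lemma 2.8. By (5), it is exponentially likely that every stable fixed point has $|\det(I-J(h))|^{-1}\ge e^{-cN/2}$. On this event, Markov's inequality bounds the probability of a fixed point in $\mathcal B$ by $e^{-cN/2}$.

Thus it is exponentially likely that every stable fixed point in the ball satisfies (6) for some $a$. It then equals $h^{*a}$ by the isolation property, and (6) gives the lower bound on its spectral radius. ∎

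### 2.4 Infinite-width kernels

Consider finitely many inputs $(x^a,b^a)$ whose joint empirical law converges. Suppose each has a root $q^a$ and a start as in Theorem 2.5. Let $z_a^*$ be the resulting outputs. Put $f_a=v^\top z_a^*/\sqrt N$, where $v$ is an independent standard Gaussian vector. Gradients are defined by implicit differentiation.

**Corollary 2.10.** There is a unique covariance matrix $\Sigma$ with diagonal $(q^a)$ such that

$$\Sigma_{aa'}=V\,\mathbb E\,\zeta_a(G_a)\zeta_{a'}(G_{a'}),$$

where $G\sim\mathcal N(0,\Sigma)$ is independent of the inputs. The vector $(f_a)$ converges in law to $\mathcal N(0,\Sigma/V)$. With $\dot\Sigma_{aa'}=V\,\mathbb E\,\zeta_a'(G_a)\zeta'_{a'}(G_{a'})$, we have in probability

$$\operatorname{tr}\big[(\nabla_Wf_a)^\top\nabla_Wf_{a'}\big]\longrightarrow\frac{\Sigma_{aa'}\dot\Sigma_{aa'}}{V^2(1-\dot\Sigma_{aa'})}.$$

*Proof.* The derivative of the right side of the covariance equation in an off-diagonal entry is $\dot\Sigma_{aa'}$. Its modulus is at most $\sqrt{\chi_a\chi_{a'}}<1$, which gives uniqueness.

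Lemma 2.2 holds, with the same proof, when all inputs are included in the empirical law. Apply it to the first $T$ iterates of every input, and let $T\to\infty$ using (1). The joint law of the inputs and the $h_a^*$ is asymptotic to that of the inputs and an independent Gaussian vector with covariance $V\langle z_a^*,z_{a'}^*\rangle$. Every limit point of this matrix therefore solves the covariance equation. This proves existence and convergence of the matrix. Conditionally on $W$, the vector $(f_a)$ is Gaussian with covariance $\langle z_a^*,z_{a'}^*\rangle$.

Finally, $\nabla_Wf_a=N^{-1/2}(I-J_a)^{-\top}D_av\,z_a^{*\top}$, and the resolvents are bounded by (1). The law of large numbers for quadratic forms in $v$ reduces the tangent kernel to

$$\langle z_a^*,z_{a'}^*\rangle\operatorname{tr}\big[D_{a'}D_a(I-J_a)^{-1}(I-J_{a'})^{-\top}\big].$$

By (1), the Neumann series converge uniformly in $N$. Evaluating their terms with (4) gives the limit. ∎

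## 3 Examples

We take $b=0$. For orthogonal weights, conclusions drawn from Theorem 2.9 hold for almost every $V$. At any root, Cauchy–Schwarz gives

$$\kappa^2\le V\,\mathbb E\big[Z^2\phi'(\sqrt qZ)^2\big].\tag{7}$$

### 3.1 Tanh and hard-tanh

Here $\Psi(q)=V(\mathbb E\phi(\sqrt qZ)^2+\mathbb EX^2)$ is increasing, and $\Psi(q)/q$ decreases strictly from $\infty$ to $0$. There is one root, and it attracts every orbit of $\Psi$. Since $\phi'(u)^2$ is nonincreasing in $|u|$, Chebyshev's association inequality and (7) give $r=\sqrt\chi$.

As $\phi$ is bounded, all fixed points lie in one ball when $\|W\|\le K$. The following conclusions are therefore exponentially likely.

- If $\chi<1$, there is exactly one stable fixed point in $\mathbb R^N$, and iteration from zero converges to it.
- If $\chi>1$, every fixed point is unstable.

For tanh with $\chi>1$, the iteration moreover fails to converge from Lebesgue almost every $h_0$. Indeed, for a $C^1$ map with everywhere invertible Jacobian, the points attracted to unstable fixed points form a null set (Lee et al., 2019).

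For hard-tanh, $\chi<V\sqrt{2/(\pi q)}$ and $q\ge V\,\mathbb EX^2$. Convergence thus holds for every $V\le\frac\pi2\mathbb EX^2$. This range grows without bound with the input variance, whereas the contraction range stays fixed.

### 3.2 ReLU

Here $\chi=V/2$, and (7) gives $r=\sqrt{V/2}$ at every root. The map $\sqrt q\mapsto\sqrt{\Psi(q)}$ is $\sqrt{V/2}$-Lipschitz. For $V<2$ it has a unique, globally attracting fixed point, so Theorem 2.5 applies from $h_0=0$. For $V>2$, it is exponentially likely that a given ball contains no stable fixed point. The threshold is therefore $V=2$, eight times the Gaussian contraction bound.

### 3.3 An outlier eigenvalue

Take Gaussian weights, $\phi=\cos$ and $x_i=-1.1$. Then

$$\Psi(q)=V\Big(\tfrac12(1+e^{-2q})-2.2e^{-q/2}+1.21\Big),\qquad\chi(q)=\tfrac V2(1-e^{-2q}).$$

Choose $V\approx3.751$ so that $q=0.1$ is a root. Then $\sqrt\chi\approx0.583$, while $\kappa\approx0.854$.

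The matrices $W$ and $D(h^*)$ are asymptotically free by Lemma 2.6, yet the spectral radius tends to $\kappa$. The $R$-diagonal calculation of Agarwala and Schoenholz describes the limiting operator, which does not detect a single outlying eigenvalue.

## 4 Conclusions

### 4.1 The large-width limit

Gaussian and orthogonal DEQs have the same equilibrium statistics and kernels throughout the stable range. For this layer, that confirms the agreement between the two ensembles conjectured by Agarwala and Schoenholz. Since (1) is uniform in width, the depth and width limits commute.

### 4.2 Practical implications

The admissible weight scales can be computed from $\Psi$ and $\chi$. When $r<1$, reaching accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ iterations, independently of width. The same holds for the linear iteration in the backward pass.

### 4.3 Future directions

We have not treated the marginal case $r=1$, or removed the null set of scales in the orthogonal case of Theorem 2.9. For unbounded activations, the classification covers only fixed points of bounded variance. Symmetric weights require a different argument, because Lemma 2.2 fails for them.

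## Appendix A. Regular subspaces

We use the following standard concentration inequality (see Meckes, 2019, Chapter 5). Let $G$ have i.i.d. $\mathcal N(0,1/N)$ entries, or be Haar distributed on $SO(N)$. If $f$ is $\Lambda$-Lipschitz in the Frobenius norm, then

$$\mathbb P\big(|f(G)-\operatorname{med}f|>t\big)\le2e^{-c_0Nt^2/\Lambda^2},\tag{8}$$

where $c_0>0$ is an absolute constant.

### A.1 Proof of Lemma 2.2

Apply Gram–Schmidt to the queries, inserting a new unit vector whenever a query is already in the current span. This gives orthonormal $e_1,\dots,e_n$, with $e_j$ determined by $We_1,\dots,We_{j-1}$.

Given these images, consider $W$ on the orthogonal complement of $e_1,\dots,e_{j-1}$. It is still Gaussian, or is $\sqrt V$ times a uniform isometry onto the complement of the images. Hence the vectors $We_j/\sqrt V$ are independent standard Gaussian vectors, or form a uniform orthonormal frame. Their law does not depend on the rule producing the queries.

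Under $\mathbb P_h$, begin with $e_0=z(h)/\|z(h)\|$. Since $\|z(h)\|\to s$, we have $\mathcal L(x,b,We_0)\to(\Xi,\sqrt VZ)$. The remaining images are as above, with the frame now lying in $h^\perp$.

The distance in Definition 2.1 tends to zero in probability by the law of large numbers. For frames, we use that Gram–Schmidt changes finitely many independent Gaussian vectors by $o(1)$ in norm. The distance is a $\sqrt V$-Lipschitz function of the matrix with columns $We_j/\sqrt{VN}$. Once its median is below $\epsilon/2$, inequality (8) gives an exponent independent of $n$. ∎

### A.2 Proof of Lemma 2.3

(a) The law $\mathcal L(x,b,Wy,Wy')$ is within $\epsilon(1+\|y\|+\|y'\|)$ of $(\Xi,G,G')$. Here $(G,G')$ is centered Gaussian, independent of $\Xi$, with covariance $V$ times the Gram matrix of $y,y'$. The $L^2$ norm of a Lipschitz function is Lipschitz with respect to $\mathsf d$. This proves the first bound and reduces the second to a Gaussian estimate.

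Rescale $G$ and $G'$ to have variance $q$, replacing a zero variable by an independent Gaussian. This accounts for the two middle error terms. Let $\varrho$ be their correlation. Let $c_n(\Xi)$ be the orthonormal Hermite coefficients of $u\mapsto\zeta(\sqrt qu)$. Since $1-\varrho^n\le n(1-\varrho)$ on $[-1,1]$,

$$\mathbb E(\zeta(G)-\zeta(G'))^2=2\sum_n\mathbb Ec_n^2\,(1-\varrho^n)\le2(1-\varrho)\sum_nn\,\mathbb Ec_n^2=\frac\chi V\,\mathbb E(G-G')^2.$$

Before rescaling, $\mathbb E(G-G')^2=V\|y-y'\|^2$, which gives the claim.

(b) Suppose there are counterexamples with $\epsilon\to0$ and $\|u\|=1$, omitting $u$ for the first inequality. Regularity gives

$$\mathcal L(x,b,Ww,Wu)\to(\Xi,\sqrt qZ,\sqrt VZ_1).$$

The squared coordinates of $Ww$ and $Wu$ are therefore uniformly integrable. The matrix $D-D(Ww)$ is bounded and tends to zero in mean square, so it sends both vectors to vectors of norm $o(1)$. We may thus replace $D$ by $D(Ww)$. In the first argument of each inner product, we may also replace $w$ by $\Phi(w)$.

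The resulting empirical averages involve functions of at most quadratic growth. These are almost surely continuous under the limit law, because $\sqrt qZ+B$ has no atoms. With $\zeta,\zeta'$ evaluated at $\sqrt qZ$, we obtain

$$\langle\hat w,DW\hat w\rangle\to s^{-2}\,\mathbb E[\zeta\zeta'\sqrt qZ]=\kappa,$$

$$\langle\hat w,DWu\rangle\to s^{-1}\,\mathbb E[\zeta\zeta'\sqrt VZ_1]=0,\qquad\|DWu\|^2\to V\,\mathbb E[\zeta'^2Z_1^2]=\chi.$$

This is a contradiction. ∎

### A.3 Proof of Lemma 2.4

Let $v$ be a uniform unit vector independent of $M$, and let $v_1$ be a top right singular vector of $M$. Then $\|Mv\|\ge\|M\|\,|\langle v,v_1\rangle|$. Choose $\tau\in(0,1)$ with $1-\tau^2=e^{-c/2}$. The event $|\langle v,v_1\rangle|\ge\tau$ has probability $(1-\tau^2)^{N/2}e^{o(N)}$. Hence

$$e^{-cN}\ge\mathbb P(\|Mv\|>a)\ge e^{-cN/4+o(N)}\,\mathbb P(\|M\|>a/\tau).$$

Take $C=1/\tau$. ∎

## Appendix B. Free probability and the Jacobian spectrum

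### B.1 Proof of Lemma 2.6

Independent Haar orthogonal matrices are asymptotically $*$-free from bounded deterministic matrices having a joint limit distribution (Voiculescu, 1991; Collins and Śniady, 2006). The singular value decomposition extends this to Gaussian $W$. By passing to subsequences, we see that the error tends to zero in probability for any bounded deterministic sequence of diagonal matrices.

On $\|W\|\le K$, the normalized trace of a fixed word is $O(N^{-1/2})$-Lipschitz in $W$. Apply (8) to a Lipschitz extension. Deviations of fixed size have probability $e^{-cN^2}$. This survives a union bound over an operator norm net of the diagonal matrices, which has size $e^{O(N)}$. A bounded rank-one change in $W$ changes the trace by $O(1/N)$. This handles both $\mathbb P_h$ and the second component of $O(N)$.

For (4), the limit of $W/\sqrt V$ is a circular or Haar unitary element. Words with $j\ne k$ have trace zero by phase invariance. For $j=k$, only the nested pairing contributes in the circular case. In the unitary case, freeness lets us replace the innermost $DD'$ by its trace, and we repeat this $j$ times.

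For (5), note that $|1-\xi|\le|e^{\epsilon/4}-\xi|$ when $|\xi|\le1$. Truncating the series of $\log(1-e^{-\epsilon/4}\xi)$ gives a real polynomial $p$, with $p(0)=0$, such that

$$\log|1-\xi|\le\epsilon/2+\operatorname{Re}p(\xi)\qquad(|\xi|\le1).$$

Summing over the eigenvalues of $WD/\lambda$ gives

$$N^{-1}\log|\det(I-WD/\lambda)|\le\epsilon/2+\operatorname{tr}p(WD/\lambda).$$

The last term is uniformly small by (4) with $k=0$. ∎

### B.2 A lower bound on determinants

**Lemma B.1.** Let $O$ be Haar distributed on $O(n)$. Let $A$ be deterministic, with $\|A\|\le K'$ and $\operatorname{tr}A^\top A\ge1+\delta$. There is $c=c(K',\delta)>0$ such that, for large $n$,

$$\mathbb P\big(|\det(I-OA)|\le e^{cn}\big)\le e^{-cn}.$$

*Proof.* Put $M=I-OA$ and $\tau=e^{-n^2}$. For a uniform unit vector $v$, the polar formula for the volume of an ellipsoid gives

$$Y:=\det(M^\top M+\tau^2I)^{-1/2}=\mathbb E_v(\|Mv\|^2+\tau^2)^{-n/2}.$$

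Given $v$, the vector $OAv$ is uniform on the sphere of radius $a=\|Av\|$. Since the Poisson kernel integrates to one,

$$\mathbb E_O\|Mv\|^{-n}=\frac{\min(1,a^{2-n})}{|a^2-1|}\qquad(a\ne1).\tag{9}$$

Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $A^\top A-I$. Then $a^2-1$ has the law of $\sum\beta_iZ_i^2/\sum Z_i^2$, and this ratio is independent of its denominator. Hence

$$\mathbb P(|a^2-1|\le t)\le2\,\mathbb P\Big(\Big|\sum\beta_iZ_i^2\Big|\le2nt\Big).$$

For large $n$ we have $\beta_2\ge\delta/2$. The variable $\beta_1Z_1^2+\beta_2Z_2^2$ is then nonnegative, with density at most $1/\delta$. If $t\le\delta/4$, the last event also requires $\sum_{i>2}\beta_iZ_i^2\le n\delta/2$. By Bernstein's inequality this has probability at most $e^{-c_1n}$. Therefore

$$\mathbb P(|a^2-1|\le t)\le Cnt\,e^{-c_1n}\qquad(0<t\le\delta/4).\tag{10}$$

Split $\mathbb EY$ into four ranges.

- On $|a^2-1|\le e^{-2n^3}$, bound the integrand by $\tau^{-n}=e^{n^3}$ and use (10).
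- On $e^{-2n^3}<|a^2-1|\le\delta/4$, use (9) and (10) on $O(n^3)$ dyadic intervals.
- On $a^2>1+\delta/4$, expression (9) is exponentially small.
- On $a^2<1-\delta/4$, expression (9) is bounded, and the probability is exponentially small by Bernstein's inequality.

Thus $\mathbb EY\le e^{-c_2n}$. By Markov's inequality, $\det(M^\top M+\tau^2I)\ge e^{c_2n}$ except with probability $e^{-c_2n/2}$. On this event every eigenvalue of $M^\top M+\tau^2I$ is at least $(K'+2)^{-2n}$. Removing $\tau^2$ therefore changes the determinant by a factor $1+o(1)$. ∎

### B.3 Proof of Lemma 2.7

Write $z=z(h)$, $\hat z=z/\|z\|$ and $D=D(h)$, and let $P$ project onto $z^\perp$. Under $\mathbb P_h$ these are deterministic, and

$$V\operatorname{tr}D^2\to\chi,\qquad\hat\kappa:=\langle z,Dh\rangle/\|z\|^2\to\kappa.$$

**The bulk.** Fix $0<\lambda<\sqrt\chi$ with $\lambda\ne\kappa$. Put

$$M_0=I-\frac{hz^\top D}{\lambda z^\top z},\qquad A=\lambda^{-1}PDM_0^{-1}.$$

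Then $I-J/\lambda=(I-WA)M_0$ and $\det M_0=1-\hat\kappa/\lambda$, which stays away from zero. The matrix $A$ is bounded and differs from $D/\lambda$ by rank at most two. Thus $V\operatorname{tr}A^\top A\to\chi/\lambda^2>1$.

In the Gaussian case, $WA$ has the law of $O\widetilde WA$, with an independent Haar matrix $O$. By Bernstein's inequality and the norm bound, it is exponentially likely that $\widetilde WA$ satisfies the hypotheses of Lemma B.1.

In the orthogonal case, $WA$ has range in $h^\perp$, so $\det(I-WA)$ can be computed on $h^\perp$. There $WA=OA'$, with $O$ Haar on $h^\perp$. The matrix $A'$ is deterministic and bounded, with $\operatorname{tr}A'^\top A'\to\chi/\lambda^2$.

In both cases, Lemma B.1 makes $|\det(I-J/\lambda)|\ge e^{cN}$ exponentially likely. By (5), so is $\operatorname{spr}J>\lambda$.

**The outlier.** Linearized mean field equations were used to predict outliers in related networks by Mastrogiuseppe and Ostojic (2018). Here we locate the eigenvalue directly.

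Suppose $|\kappa|>\sqrt\chi$, and fix $\sqrt\chi<\rho_1<\rho<|\kappa|$. Put $H=PDWP$. For a deterministic $v$, apply Lemmas 2.2 and 2.3(b), with $w=z$, to the queries $Pv,Hv,\dots,H^{k-1}v$. This gives $\|H^kv\|\le\rho_1^k\|v\|$, with a failure exponent independent of $k$. By Lemma 2.4, for a sufficiently large fixed $k$ it is exponentially likely that $\|H^k\|\le\rho^k$. Hence $\|H^j\|\le C\rho^j$ for all $j$.

Let $u=PDh/\|z\|$. By the Schur complement formula, the eigenvalues of $DW$ in $|\lambda|>\rho$ are the zeros of

$$\lambda-\hat\kappa-\sum_{j\ge0}\lambda^{-j-1}\langle\hat z,DWH^ju\rangle.$$

Take a small closed disc about $\kappa$ inside this region. The tail of the series is uniformly small there. By Lemmas 2.2 and 2.3(b), applied to the queries $H^ju$, it is exponentially likely that each of the finitely many remaining terms is as small as we wish. Rouché's theorem gives a zero in the disc. Finally, $DW$ and $J$ have the same eigenvalues. ∎

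## Appendix C. Counting fixed points

We prove Lemma 2.8 through a Kac–Rice inequality. Put $Q(h)=V\|z(h)\|^2$.

**The inequality.** In the Gaussian case, $Wz(h)$ has density $p_h=\gamma_{Q(h)}$, where $\gamma_q$ is the density of $\mathcal N(0,qI)$.

In the orthogonal case, temporarily write $W=\sigma O$ and integrate over $\sigma>0$ with the measure $d\sigma/\sigma$. The image of this measure under $W\mapsto Wz(h)$ is a measure $\mu$ that does not depend on $h$. Under $\mu$, the direction is uniform and the logarithm of the norm has Lebesgue measure. Let $p_h$ be its density.

In both cases, $p_h(y)$ and the conditional law of $W$ given $Wz(h)=y$ are continuous wherever $y$ and $z(h)$ are nonzero.

Almost no $W$ has a fixed point in $\mathcal A$ with a coordinate at a kink. Indeed, the set of such $h$ is covered by $O(\epsilon^{1-N})$ balls of radius $\epsilon$. For bounded $\|W\|$, the center $h$ of a ball containing a fixed point satisfies $\|h-Wz(h)\|=O(\epsilon)$. This event has measure $O(\epsilon^N)$. Let $\epsilon\to0$ at fixed $N$.

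Let $f(h,W)\ge0$ be continuous and compactly supported, away from the kinks and from $h=0$ and $z(h)=0$. Let $v_\epsilon$ be the volume of a ball of radius $\epsilon$. Rescaling around any finite collection of fixed points and applying Fatou's lemma gives

$$\sum_{h=Wz(h)}\frac{f(h,W)}{|\det(I-J(h))|}\le\liminf_{\epsilon\to0}\frac1{v_\epsilon}\int f(h,W)\,\mathbf 1\{\|h-Wz(h)\|\le\epsilon\}\,dh.$$

Terms with $f=0$ are omitted. At a degenerate fixed point with $f>0$, both sides are infinite. Integrate over $W$, and use Fatou's lemma and the continuity above:

$$\mathbb E\sum_{h=Wz(h)}\frac{f(h,W)}{|\det(I-J(h))|}\le\int\mathbb E_hf(h,W)\,\nu(dh),\qquad\nu(dh)=p_h(h)\,dh.\tag{11}$$

This inequality between Radon measures extends to nonnegative Borel $f$.

In the orthogonal case, $\sigma=\|h\|/\|z(h)\|$ on both sides of (11). Disintegrate in $\sigma$ and discard the part singular with respect to $d\sigma$. For almost every $\sigma$, inequality (11) then holds at the fixed scale $V=\sigma^2$, with a measure $\nu=\nu_\sigma$ carried by $\{Q(h)=\|h\|^2\}$. These measures satisfy $\int\nu_\sigma\,d\sigma/\sigma\le\mu$.

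**The mass of $\nu$.** Let $\mathcal A_\delta$ be the set of $h\in\mathcal A$ with

$$\mathsf d\big(\mathcal L(x,b,h),(\Xi,\sqrt{Q(h)}Z)\big)>\delta.$$

We claim that, for large $N$,

$$\nu(\mathcal A)\le N^2,\qquad\nu(\mathcal A_\delta)\le e^{-c(\delta)N}.\tag{12}$$

In the Gaussian case, round $Q(h)$ to a multiple $q$ of $1/N$. On $\mathcal A$ this changes $\gamma_{Q(h)}(h)$ by a bounded factor, and there are $O(N)$ possible values of $q$. For each value, the corresponding part of $\mathcal A_\delta$ has exponentially small $\gamma_q$-measure, uniformly in $q$, by Lemma 2.2 with $n=1$. Summing gives (12).

In the orthogonal case, replace $Q(h)$ by $\|h\|^2$ in the definition of $\mathcal A_\delta$, so that this set does not depend on $\sigma$. Then $\mu(\mathcal A)\le\log(R_2/R_1)$, and $\mu(\mathcal A_\delta)$ is exponentially small by Lemma 2.2. Markov's inequality and Borel–Cantelli in $\sigma$ give (12) for almost every $\sigma$. Taking rational $R_1,R_2,\delta$ produces one null set, independent of $\mathcal A$ and $\mathcal B$.

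**Conclusion.** There is $\delta>0$ such that $\mathbb P_h((h,W)\in\mathcal B)\le e^{-\delta N}$ for all large $N$ and all $h\in\mathcal A\setminus\mathcal A_\delta$ for which $\mathbb P_h$ is defined.

Otherwise, choose counterexamples with $\delta\to0$ and $N\to\infty$, and pass to a subsequence on which $Q(h)\to q$. Then $\mathcal L(x,b,h)\to(\Xi,\sqrt qZ)$, so $q=\lim V\|z(h)\|^2=\Psi(q)$. This is a planted sequence violating the hypothesis of the lemma.

Take $f=\mathbf 1_{\mathcal B}$ in (11). By (12), the right side is at most $N^2e^{-\delta N}+e^{-c(\delta)N}$. ∎
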